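# Learning Composite Outcomes and Optimal Treatment Rules without Ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment affects several competing outcomes, an individualized treatment rule can be optimized only after the outcomes are combined into a utility. Luckett, Laber and Kosorok proposed learning this utility from clinicians who maximize it imperfectly. Their analysis assumes no unmeasured confounding, which typically fails when clinicians act on information that is not recorded. We show that a behavioral premise can replace that assumption. If clinicians follow Luce's softmax rule, then weighting each patient by the exponential of minus the realized utility makes treatment independent of everything the clinician knew. The resulting moment equation exhausts the model. It identifies the utility without an instrument, a proxy or an outcome model, and it extends to any number of treatments and decision points. We also prove a converse: under every other rule that is symmetric in the treatments and satisfies positivity, sufficiently rich hidden information makes all nearby rules observationally equivalent. With two treatments and additive errors, the optimal treatment rule on Luce's utility scale is point identified, and its gain over standard care has sharp closed-form bounds. Finally, for a smooth but unknown link and effects of size $\Delta$, the proposed estimator has error of order $\Delta^2+(\Delta\sqrt n)^{-1}$, and this rate is minimax.

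## 1 Introduction

Precision medicine seeks to give each patient the treatment that suits that patient best. What is best usually depends on more than one outcome. In bipolar disorder, for instance, relief from depression has to be weighed against the risk of mania. Standard estimators of individualized treatment rules take a scalar outcome as given (Murphy, 2003; Qian and Murphy, 2011; Zhao et al., 2012). Luckett, Laber and Kosorok (2017) proposed estimating this scalar from observational data, on the premise that clinicians try to maximize it and sometimes fail.

Their method also assumes ignorability, and the two assumptions are in tension. A clinician who is trying to maximize a patient's utility will use whatever predicts benefit, whether or not it appears in the record. The regressions of outcomes on treatment are then confounded, and so is a utility estimated from them. Existing methods for treatment rules under unmeasured confounding take the outcome as known. They rely on instruments (Cui and Tchetgen Tchetgen, 2021), proxies (Qi, Miao and Zhang, 2024) or a bound on the confounding (Kallus and Zhou, 2021).

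We ask whether imperfect maximization can itself do the work of ignorability. It can for exactly one family of error models, the rule of Luce (1959), which includes the usual softmax model with additive errors. For a treatment $A=\pm1$, realized utility $U$ and potential utilities $U^*(a)$, the positive results rest on two identities:

$$
\mathbb E\left(Ae^{-U}\mid X\right)=0,\qquad 
\mathbb E\left(Ae^{U}\mid X\right)=\mathbb E\left\{e^{U^*(1)}-e^{U^*(-1)}\mid X\right\}.
$$

The first determines the utility. The second, which needs additive errors, determines the optimal rule. Neither restricts the dimension, distribution or strength of the clinician's private information. We show that no other choice rule leaves an equation like the first, and we find the minimax cost of a smooth departure from Luce's rule.

Selection on private knowledge of benefit is the subject of the Roy model in econometrics. Point identification there has relied on excluded or additively separable covariates (Heckman and Honoré, 1990; D'Haultfœuille and Maurel, 2013). Hoshino, Shinoda and Otsu (2026) show that identification of the joint outcome law is lost when selection follows an unknown stochastic rule. The closest positive result is that of Wu and Xin (2024), who invert a given stochastic selection rule. They assume conditionally independent potential outcomes and handle latent characteristics with instruments, and we need neither. With unknown information sets, Dickstein and Morales (2018) and Rambachan (2024) obtain moment inequalities and bounds.

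The softmax model is also standard in discrete choice and inverse reinforcement learning (McFadden, 1974; Ziebart et al., 2008). Efficient inference is available there when the state is observed (van der Laan, Bibaut and Kallus, 2026). Several of our tools have precedents. Exponential weights are familiar from logistic models of nonresponse (Scharfstein, Rotnitzky and Robins, 1999). Removing a latent distribution by finding a function orthogonal to the model is the functional differencing of Bonhomme (2012). Our converse parallels the special role of the logit in binary panel data (Chamberlain, 2010), although here each patient is observed only once.

Section 2 gives the model and the estimators, and Section 3 states the theoretical results. Section 4 works through two examples, and Section 5 discusses limitations. The appendices contain the proofs and the extension to several decision points.

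## 2 Moment Estimation of Utility Functions

The data are $n$ independent copies of $(X,A,Y)$. Here $X$ is a vector of recorded covariates, $A$ is one of $J\ge2$ treatments, and $Y\in\mathcal Y\subseteq\mathbb R^K$ is a vector of outcomes. When $J=2$ we code $A=\pm1$. We write $\mathbb E_n$ for the sample mean.

Let $Y^*(a)$ be the potential outcome under treatment $a$. For a utility function $u$, put $U^*(a)=u\{X,a,Y^*(a)\}$ and $U=u(X,A,Y)$. Let $S$ denote everything the clinician knows when deciding. It takes values in a standard Borel space, it includes $X$, and it is otherwise unobserved.

**Assumption 1.** Consistency and latent ignorability: $Y=Y^*(A)$, and $Y^*(a)\perp A\mid S$ for each $a$.

**Assumption 2.** Luce's rule: $\mathbb Ee^{-U}$ and $\ell_a(S)=\mathbb E\{e^{-U^*(a)}\mid S\}$ are finite, and

$$
\Pr(A=a\mid S)=\frac{\exp Q(S,a)}{\sum_b\exp Q(S,b)},\qquad Q(S,a)=-\log \ell_a(S).
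$$

**Assumption 3.** Additive errors: $U^*(a)=m_a(S)+\varepsilon_a$, where the law of $\varepsilon_a$ given $S$ is the same for all $a$.

Assumption 1 says only that $S$ contains all the information used in the decision. In Assumption 2, $Q(S,a)$ is the certainty equivalent of treatment $a$. Equivalently, each treatment is chosen with probability inversely proportional to its expected loss, where the loss is $e^{-U}$. The scale of $u$ sets the clinician's accuracy.

Assumption 3 is used only where stated. It lets the error law depend on $S$ in any way. Under it, $Q(S,a)-m_a(S)$ does not depend on $a$, so Assumption 2 is the ordinary softmax rule in expected utilities.

### 2.1 Fixed Utility

Let $J=2$ and $u_\theta(x,a,y)=\theta^\top y$. With two outcomes, $\theta=\lambda(\omega,1-\omega)$, where $\omega$ is the preference weight and $\lambda$ measures accuracy. Choose a bounded vector function $g$ of the covariates, and set

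$$
\Psi_n(\theta)=\mathbb E_n\left\{g(X)\,A\,e^{-u_\theta(X,A,Y)}\right\},\qquad 
\widehat\theta_n\in\arg\min_{\theta\in\Theta}\|\Psi_n(\theta)\|. \tag{1}
$$

No Q-function or propensity score is estimated. The covariates in $g$ may affect the outcomes directly.

### 2.2 Patient-specific Utility

The estimator (1) applies to any parametric family $u_\theta(x,a,y)$. Thus $\omega$ and $\lambda$ may depend on $x$, and $u_\theta$ may include a cost of treatment.

In one case no parametric form in $x$ is needed. Suppose $Y_1$ and $Y_2$ are positive symptom scores and the loss is $e^{-U}=\omega(X)Y_1+\{1-\omega(X)\}Y_2$. Theorem 4 below then gives

$$
\omega(x)=\frac{\mathbb E(AY_2\mid X=x)}{\mathbb E\{A(Y_2-Y_1)\mid X=x\}}
$$

wherever the denominator is nonzero.

Given $\widehat\theta_n$ and a class $\mathcal D$ of treatment rules, we estimate the optimal rule by

$$
\widehat d_n\in\arg\max_{d\in\mathcal D}\ \mathbb E_n\left\{d(X)\,A\,e^{u_{\widehat\theta_n}(X,A,Y)}\right\}. \tag{2}
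$$

This has the form of outcome weighted learning, but without propensity weights.

## 3 Theoretical Results

We treat the utility first, then the optimal rule, and then estimation. Proofs are in Appendix A. Let $\widetilde P$ be the probability measure with density $e^{-U}/\mathbb Ee^{-U}$ relative to the true law.

**Theorem 4 (The utility randomizes treatment).**

(a) *Under Assumptions 1 and 2, $A$ is uniformly distributed and independent of $S$ under $\widetilde P$. In particular, there is a function $H$ such that*

$$
\mathbb E\left[e^{-U}1\{A=a\}\mid X\right]=H(X)\quad\text{for every }a. \tag{3}
$$

(b) *Suppose a law of $(X,A,Y)$ and a function $u$ with $\mathbb Ee^{-U}<\infty$ satisfy (3). Then that law is generated by a model satisfying Assumptions 1 and 2 with utility $u$.*

*Hence the solutions of (3) form the sharp identified set for the utility.*

**Remark 5.** The model constructed in (b) has $S=X$. Under Assumptions 1 and 2, hidden information therefore does not enlarge the set of observed laws compatible with a given utility. It costs nothing in identification or in efficiency for $u$. The model is also testable for a parametric utility, because one value of $\theta$ must balance every function of $X$ across treatments.

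The next result gives conditions under which (3) has a single solution. The conditions restrict only the true law. Competing explanations of the data may use any hidden information.

**Theorem 6 (Point identification).** *Let Assumptions 1 and 2 hold.*

(a) *Suppose $X$ takes $N_X$ values, $Y$ takes $N$ values, and $u$ is an arbitrary function of $y$. Fix a treatment $a_0$, and form the matrix with rows $(x,a)$, columns $y$ and entries*

$$
\Pr(A=a,Y=y\mid x)-\Pr(A=a_0,Y=y\mid x).
$$

*Then $u$ is identified up to an additive constant if and only if this matrix has rank $N-1$. If $(J-1)N_X\ge N-1$, that is so for Lebesgue-almost every choice of the laws of $Y$ given $(X,A)$.*

(b) *Suppose $J=2$, $u=\theta_0^\top y$ with $\theta_0\ne0$, $S=(X,\zeta,\xi)$, and*

$$
Y^*(a)=b(X)+\zeta+a\{r(X)+\xi\}/2+\varepsilon_a .
$$

*Let $(\zeta,\xi)$ be independent of $X$, and let the $\varepsilon_a$ be identically distributed and independent of $S$. Assume that $\zeta$, $\xi$ and $\varepsilon_a$ have everywhere finite moment generating functions. If the support of $r(X)$ contains an open ball, then $\theta_0$ is the only $\theta\in\mathbb R^K$ for which $\theta^\top y$ satisfies (3).*

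In (b), the hidden prognosis $\zeta$ and the hidden benefit $\xi$ may be dependent, and both may be much larger than the recorded variation in $r(X)$.

We now show that Luce's rule is necessary. Fix a covariate value and suppress it from the notation. A *prognosis* is a tuple $F=(F_1,\dots,F_J)$ of laws on $\mathcal Y$, where $F_a$ is the law of $Y^*(a)$ given $S$. Write $F_a\varphi=\int\varphi\,dF_a$.

A *choice rule* $G$ is a measurable map from prognoses to treatment probabilities. It need not be based on expected utility. It is *neutral* if permuting the $F_a$ permutes the $G_a(F)$ in the same way. It is a *Luce rule* if $G_a(F)\propto1/F_aL$ for some positive function $L$, which is Assumption 2 with $L=e^{-u}$. If the prognosis has law $\Lambda$, the observed law is

$$
P_{G,\Lambda}(A=a,\,Y\in B)=\int G_a(F)F_a(B)\,d\Lambda(F).
$$

**Assumption 7.** Rich hidden information: $\Lambda\ge\kappa m$ for some $\kappa>0$ and a permutation-invariant law $m$ of one of two kinds.

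1. The set $\mathcal Y$ is finite, and the support of $m$ contains every tuple of point masses. In this case let $\nu$ be uniform on $\mathcal Y$.
2. The law $m$ is that of $(\delta_{y_1},\dots,\delta_{y_J})$, where the $y_a$ are independent draws from some law $\nu$ on $\mathcal Y$.

The first case covers every $\Lambda$ with a positive Lebesgue density. The second allows continuous outcomes. We measure the distance between choice rules by

$$
\|G'-G\|_\Lambda=\max_a\sup_B\frac1{\nu(B)}\int|G'_a-G_a|\,F_a(B)\,d\Lambda,
$$

with $0/0=0$. In the first case this is at most $|\mathcal Y|$ times the $L^1(\Lambda)$ distance. In the second, for $G$ bounded away from zero, it is at most a constant times the uniform distance whenever $Y$ has a bounded $\nu$-density.

**Theorem 8 (Only Luce's rule permits identification).** *Let $G$ be neutral with $G_a\ge c>0$ for all $a$, and let Assumption 7 hold. Suppose $G$ does not agree $m$-almost everywhere with a Luce rule. Then there are $\delta_0>0$ and $C<\infty$, depending only on $(G,m,\kappa)$, with the following property. For every choice rule $G'$ with $\|G'-G\|_\Lambda\le\delta_0$, there is a law $\Lambda'$ such that*

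$$
P_{G',\Lambda'}=P_{G,\Lambda},\qquad \|\Lambda'-\Lambda\|_{\mathrm{TV}}\le C\|G'-G\|_\Lambda .
$$

**Remark 9.** Covariates do not restore identification. The theorem applies simultaneously to finitely many covariate values, or to any number that share $(G,m,\kappa)$.

Consider the rule of Luckett et al. (2017), applied to the clinician's own information. It selects the treatment with the larger expected utility with probability $\rho\in(1/2,1)$, and breaks ties evenly. Let $\mathcal Y$ be finite, let $u$ be nonconstant, and let $\Lambda$ have a positive density. This rule jumps across a hyperplane, while Luce rules are continuous. It also varies continuously with $u$ in $L^1(\Lambda)$, by dominated convergence. So every utility near the true one fits the data exactly.

The same conclusion holds for the softmax of *expected* utility when residual risk may differ freely between treatments. Without Assumption 3, the certainty equivalent in Assumption 2 is therefore essential.

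Next we turn to the optimal rule, with $J=2$ and $u$ identified. Let $V=e^U$ and $V_a=e^{U^*(a)}$. This is Luce's scale: under Assumptions 2 and 3, treatment $a$ is chosen with probability proportional to $\mathbb E(V_a\mid S)$.

Let $\mu_a(\cdot\mid x)$ be the law of $V$ given $X=x$ and $A=a$ under $\widetilde P$, and let $q_a(\cdot\mid x)$ be its quantile function. Both are determined by $u$ and the observed law. Define

$$
C_-(x)=H(x)\int_0^1q_1(t\mid x)\,q_{-1}(1-t\mid x)\,dt,\qquad 
C_+(x)=H(x)\int_0^1q_1(t\mid x)\,q_{-1}(t\mid x)\,dt .
$$

**Theorem 10 (The optimal rule and its value).** *Let Assumptions 1–3 hold with $J=2$ and $\mathbb EV<\infty$.*

(a) *There is a coupling $\gamma(\cdot\mid x)$ of $\mu_1(\cdot\mid x)$ and $\mu_{-1}(\cdot\mid x)$ such that, for all $a,b=\pm1$ and all measurable $f\ge0$,*

$$
\mathbb E\left[f(V_b)1\{A=a\}\mid X=x\right]=H(x)\int f(v_b)\,v_a\,\gamma(dv_1,dv_{-1}\mid x). \tag{4}
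$$

*Every measurable family of couplings arises in some model that satisfies the assumptions and has the same utility and observed law.*

(b) *We have $\mathbb E(V_1-V_{-1}\mid X)=\mathbb E(AV\mid X)$. Hence the rule*

$$
d^{\mathrm{opt}}(x)=\operatorname{sign}\mathbb E(Ae^U\mid X=x)
$$

*maximizes $W(d)=\mathbb EV_{d(X)}$, with ties broken arbitrarily. Suppose also that the laws of $U^*(1)$ and $U^*(-1)$ given $X=x$ are stochastically ordered, in a direction that may depend on $x$. Then $d^{\mathrm{opt}}$ maximizes the mean of every integrable increasing function of the utility, including the utility itself.*

(c) *Changing the treatment of the patients who would receive $a$ yields the gain*

$$
\mathbb E\left[(V_{-a}-V_a)1\{A=a\}\mid x\right]=C(x)-\mathbb E\left[V1\{A=a\}\mid x\right],
$$

*where $C(x)$ is the same for both $a$ and has sharp range $[C_-(x),C_+(x)]$. Among rules that use $x$ and the clinician's intended treatment, the worst-case gain over standard care is maximized by overriding $a$ exactly when $C_-(x)>\mathbb E[V1\{A=a\}\mid x]$.*

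**Remark 11.** Part (c) matters because a clinician with private information may outperform every rule based on $X$. Rules that use the intended treatment are studied by Stensrud, Laurendeau and Sarvet (2024).

On any other scale $\phi(V)$, part (a) gives sharp bounds as an optimal transport problem between laws on the line. These bounds do not collapse in general. Let $\mu_1$ be uniform on $\{v,v'\}$ and $\mu_{-1}$ uniform on $\{w,w'\}$. The two extreme couplings give treatment effects that differ by

$$
\tfrac12H\left[\{\phi(v)-\phi(v')\}(w-w')-(v-v')\{\phi(w)-\phi(w')\}\right].
$$

This vanishes identically only when $\phi$ is affine.

**Theorem 12 (Asymptotic distribution and regret).** *Let Assumptions 1 and 2 hold with $J=2$ and $u=u_{\theta_0}$, where $\theta_0$ is interior to a compact convex set $\Theta$. Let $u_\theta$ be continuously differentiable in $\theta$, with*

$$
\mathbb E\sup_{\theta\in\Theta} e^{2|u_\theta|}\left(1+\|\nabla_\theta u_\theta\|^2\right)<\infty .
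$$

*Suppose $\Psi=\mathbb E\Psi_n$ has no zero in $\Theta$ other than $\theta_0$, and that its derivative $D$ at $\theta_0$ has full column rank. Then, with $\Omega=\mathbb E\{g(X)g(X)^\top e^{-2U}\}$,*

$$
\sqrt n(\widehat\theta_n-\theta_0)\rightsquigarrow N\left\{0,\ (D^\top D)^{-1}D^\top\Omega D(D^\top D)^{-1}\right\}.
$$

*If Assumption 3 also holds and $\mathcal D$ is a pointwise measurable VC class, then $\sup_{d\in\mathcal D}W(d)-W(\widehat d_n)=O_P(n^{-1/2})$.*

Theorem 8 rules out exact identification under other links. Our last result shows that the loss is of second order when treatment effects are small, even if hidden prognostic differences are large.

**Assumption 13.** Small effects: $J=2$, $u=\theta^\top y$ with $\theta$ in a compact set $\Theta$, Assumption 1 holds, and $Y^*(a)=B_a+aR/2$. Here $R$ is a function of $S$, and $B_1$ and $B_{-1}$ have the same law given $S$. For a constant $M$, we have $\|R\|\le\Delta$, $\|B_a\|\le M$ and $\|g\|\le M$. Finally, $\Gamma(\vartheta)=\mathbb E\{g(X)e^{-\vartheta^\top B_1}R^\top\}$ satisfies $\|\Gamma(\vartheta)v\|\ge\Delta\|v\|/M$ for all $v$ and all $\vartheta\in\Theta$.

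The last condition says that the recorded covariates move the treatment effects in every direction by an amount of order $\Delta$.

**Theorem 14 (Unknown link).**

(a) *Let Assumption 13 hold, and suppose $|\operatorname{logit}\Pr(A=1\mid S)-\theta^\top R|\le\epsilon\Delta$ for some $\epsilon\in[0,1]$. There are constants $C$ and $\Delta_0>0$, depending only on $M$, $\Theta$ and the dimension of $g$, such that for $\Delta\le\Delta_0$,*

$$
\mathbb E\|\widehat\theta_n-\theta\|\le C\left(\epsilon+\frac1{\Delta\sqrt n}\right).
$$

(b) *Let $G$ be Lipschitz near zero, with $\operatorname{logit}G(t)=t+\beta t^3+o(t^3)$ and $\beta\ne0$. Take $K=2$, $\Theta=[1/2,2]^2$, $M\ge30$, a binary $X$, and $g$ equal to its two indicators. Let $\omega=\theta_1/(\theta_1+\theta_2)$. Over models satisfying Assumption 13 and $\Pr(A=1\mid S)=G(\theta^\top R)$,*

$$
\inf_{\widehat\omega}\ \sup\ \mathbb E|\widehat\omega-\omega|\ \asymp\ \min\left\{1,\ \Delta^2+\frac1{\Delta\sqrt n}\right\}
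$$

*for all $n$ and all small $\Delta$. The infimum includes estimators that know $G$. The estimator (1) attains the rate without knowing $G$.*

Consider any link with $G(-t)=1-G(t)$, $G'(0)>0$ and three bounded derivatives near zero. After $\theta$ is rescaled, which leaves $\omega$ unchanged, it satisfies (a) with $\epsilon=O(\Delta^2)$. The rescaled probit link satisfies (b). The logistic link has $\epsilon=0$.

## 4 Illustrative Examples

Both examples are exact calculations.

### 4.1 Confounding Changes the Estimated Preference

Let $X$ be uniform on $[0,2]$, and let $\xi$ be an independent random sign seen only by the clinician. For $s>0$, set

$$
Y_1^*(a)=\xi+as(X+\xi)/2,\qquad Y_2^*(a)=-as/2 .
$$

Let $\theta_0=(1,1)$, so that $\omega=1/2$ and $\Pr(A=1\mid S)=\operatorname{expit}\{s(X-1+\xi)\}$.

The observed propensity score crosses $1/2$ at $x=1$, where $\mathbb E(\xi\mid X=1,A=a)=a\tanh(s/2)$. The two regression contrasts at that point are $s+2\tanh(s/2)$ and $-s$. An analysis that assumes ignorability and matches the crossing point to the zero of the composite contrast returns

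$$
\omega^\dagger=\frac{s}{2s+2\tanh(s/2)},
$$

which tends to $1/3$ as $s\to0$. This bias does not shrink with the effect size.

With $g=(1,X)^\top$, we have $\det\Gamma(\vartheta)=s^2\cosh^2(\vartheta_1)/3$. Theorem 14(a) with $\epsilon=0$ then shows that (1) is root-$n$ consistent for each small $s$.

### 4.2 The Optimal Rule Can Contradict Most Decisions

Within one covariate stratum, let $\{U^*(-1),U^*(1)\}$ be equally likely to equal $(0,2t+1)$, $(t,1)$ or $(2t,t+1)$, and let the clinician know which. Then $U^*(1)$ is distributed as $U^*(-1)+1$. Treatment $1$ is therefore the better single choice on every increasing scale.

Yet $\Pr(A=1)\to1/3$ as $t\to\infty$, so imitating the majority selects the wrong treatment. By Theorem 10(b), $\mathbb E(Ae^U)=(e-1)\mathbb Ee^{U^*(-1)}>0$, and $d^{\mathrm{opt}}$ selects the right one.

## 5 Discussion

Luckett et al. (2017) read clinical decisions as evidence about what is being optimized. Under Luce's rule, that evidence is not damaged by unrecorded information, and it also determines an optimal treatment rule. Under other neutral rules, unrestricted hidden information destroys exact identification. For smooth links the damage is of second order in the effect size.

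These conclusions exchange ignorability for a substantive model of behavior. Private information may influence the decision only through a correct prognosis. Preferences and accuracy may vary only with recorded covariates. The optimal rule is point identified for two treatments under additive errors, and on Luce's scale. For the mean of $U$ itself, we obtain point identification under stochastic ordering and sharp bounds otherwise. The weights $e^{-U}$ can be highly variable when clinicians are very accurate, and we have not studied finite-sample performance. Sharp bounds for optimal dynamic regimes remain open.

## Appendix A: Proofs

**Proof of Theorem 4.** By Assumptions 1 and 2,

$$
\mathbb E\left[e^{-U}1\{A=a\}\mid S\right]=\Pr(A=a\mid S)\,\ell_a(S)=\Big\{\sum_b\ell_b(S)^{-1}\Big\}^{-1}.
$$

The right side does not depend on $a$, so $\widetilde P(A=a\mid S)=1/J$. Taking expectations given $X$ yields (3).

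For (b), note that (3) forces $\Pr(A=a\mid X)>0$ for every $a$. Put $S=X$. Given $X$, draw $A$ from its observed conditional law. Independently, draw each $Y^*(a)$ from the observed law of $Y$ given $X$ and $A=a$. Then $(X,A,Y^*(A))$ has the observed law, and Assumption 1 holds. Equation (3) now reads $\Pr(A=a\mid X)\ell_a(X)=H(X)$, which is Assumption 2. ∎

**Proof of Theorem 6.** (a) Equation (3) says that the positive vector $e^{-u}$ lies in the kernel of the matrix. If the kernel has dimension one, $u$ is determined up to a constant. Otherwise, adding a small multiple of an independent kernel vector gives another positive solution, which fits the data by Theorem 4(b).

Now multiply column $y$ by $e^{-u(y)}$ and divide row $(x,a)$ by $H(x)$. The rows become $\widetilde P(\cdot\mid x,a)-\widetilde P(\cdot\mid x,a_0)$. The outcome laws can be chosen freely, since (3) then only determines the propensities. Tilting is a diffeomorphism of the open simplex. So for almost every choice, the $(J-1)N_X\ge N-1$ rows with $a\ne a_0$ span the space of vectors that sum to zero.

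(b) Suppose $\theta$ satisfies (3). Put $\delta=\theta_0-\theta$ and $R=r(X)+\xi$. Since $\Pr(A=a\mid S)=e^{a\theta_0^\top R/2}/\{2\cosh(\theta_0^\top R/2)\}$, the quantity $\mathbb E(Ae^{-\theta^\top Y}\mid X)$ is a positive multiple of $\Phi\{r(X)\}$, where

$$
\Phi(r)=\mathbb E\left[e^{-\theta^\top\zeta}\,\frac{\sinh\{\delta^\top(r+\xi)/2\}}{\cosh\{\theta_0^\top(r+\xi)/2\}}\right].
$$

By continuity, $\Phi$ vanishes on a ball. Expanding the hyperbolic sine gives

$$
2\Phi(r)=e^{\delta^\top r/2}\Phi_+(\theta_0^\top r)-e^{-\delta^\top r/2}\Phi_-(\theta_0^\top r)
$$

for positive functions $\Phi_\pm$. On the ball, $\delta^\top r$ is therefore a function of $\theta_0^\top r$. Hence $\delta=c\theta_0$ for some real $c$.

Put $\eta=\theta_0^\top\xi$ and $k(t)=\sinh(ct/2)/\cosh(t/2)$. The function $\psi(t)=\mathbb E\{e^{-\theta^\top\zeta}k(t+\eta)\}$ vanishes on an interval. On the strip $|\operatorname{Im}t|<1$, $k$ is holomorphic with at most exponential growth. Thus $\psi$ is holomorphic there, and $\psi\equiv0$.

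Suppose $c\neq0$. For real $t$ we have $|k(t)|\le e^{(|c|-1)|t|/2}$, so dominated convergence gives

$$
\lim_{t\to\infty}e^{(1-|c|)t/2}\psi(t)=\operatorname{sign}(c)\,\mathbb E\,e^{-\theta^\top\zeta+(|c|-1)\eta/2}\ne0 .
$$

This contradiction shows that $\theta=\theta_0$. ∎

**Proof of Theorem 8.** Define $T_G:L^\infty(m)\to L^\infty(\nu)^J$ by letting $(T_G\eta)_a$ be the $\nu$-density of $B\mapsto\int\eta\,G_aF_a(B)\,dm$. For $\varphi\in L^2(\nu)^J$, define

$$
(T^\dagger\varphi)(F)=\sum_aG_a(F)\,F_a\varphi_a .
$$

In both cases of Assumption 7, these formulas define bounded, mutually adjoint operators between $L^2(m)$ and $L^2(\nu)^J$. Both operators are also bounded for the supremum norms.

*Step 1: $T^\dagger$ is injective.* Suppose $T^\dagger\varphi=0$ with $\varphi\ne0$.

First suppose that all $\varphi_a$ equal one function $\varphi_0$. After a change of sign, $\nu(\varphi_0>0)>0$. Then $F_a\varphi_0>0$ for every $a$ on a set of positive $m$-measure. In case 1, take a neighborhood of $(\delta_y,\dots,\delta_y)$ with $\varphi_0(y)>0$. In case 2, take all $y_a$ in $\{\varphi_0>0\}$. This contradicts $T^\dagger\varphi=0$.

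Hence $L=\varphi_a-\varphi_b\ne0$ for some pair $a,b$. By neutrality of $G$ and invariance of $m$, the equation $T^\dagger\varphi=0$ still holds after $\varphi_a$ and $\varphi_b$ are exchanged. Subtracting the two equations gives

$$
G_a(F)\,F_aL=G_b(F)\,F_bL\qquad m\text{-almost everywhere}. \tag{5}
$$

By neutrality and invariance again, (5) holds for every pair of treatments with this same $L$.

After a change of sign, $\nu(L>0)>0$. By (5), almost everywhere, $F_aL>0$ implies $F_bL\ge cF_aL$. In case 1, choose $y$ with $L(y)>0$ and let $(F_a,F_b)\to(\delta_y,\delta_{y'})$ within the set where (5) holds. This gives $L(y')\ge cL(y)>0$ for every $y'$. In case 2, Fubini's theorem gives $L>0$ $\nu$-almost everywhere. So (5) says that $G$ is almost everywhere a Luce rule, contrary to hypothesis.

*Step 2: $T_G$ has a bounded right inverse.* Let $\mathcal M=T_GT^\dagger$. It is injective, because $\langle\varphi,\mathcal M\varphi\rangle=\|T^\dagger\varphi\|_2^2$. In case 1 it acts on a finite-dimensional space and is therefore invertible.

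In case 2,

$$
(\mathcal M\varphi)_a(y)=w_a(y)\varphi_a(y)+\sum_{b\ne a}\int k_{ab}(y,y')\varphi_b(y')\,d\nu(y').
$$

Here $w_a(y)\in[c^2,1]$ is the $m$-mean of $G_a^2$ given $y_a=y$, and $k_{ab}(y,y')\in[0,1]$ is the $m$-mean of $G_aG_b$ given $(y_a,y_b)=(y,y')$. Thus $\mathcal M$ is an invertible operator plus a Hilbert–Schmidt operator. By the Fredholm alternative it is invertible on $L^2(\nu)^J$. If $\mathcal M\varphi=f$ with $f$ bounded, the display gives

$$
\|\varphi_a\|_\infty\le c^{-2}\Big(\|f\|_\infty+\sum_b\|\varphi_b\|_2\Big)\le C\|f\|_\infty .
$$

In both cases, $T^+=T^\dagger\mathcal M^{-1}$ is a right inverse of $T_G$ that is bounded for the supremum norms.

*Step 3: perturbation.* Let $\delta=\|G'-G\|_\Lambda\le\delta_0:=\kappa/(2\|T^+\|)$. Since $m\le\Lambda/\kappa$, we have $\|T_{G'}-T_G\|\le\delta/\kappa$. Hence $\|T_{G'}T^+-I\|\le1/2$, and $T_{G'}T^+$ has an inverse of norm at most $2$.

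The signed measure $P_{G,\Lambda}-P_{G',\Lambda}$ has a $\nu$-density $f$ with $\|f\|_\infty\le\delta$. Put

$$
\eta=T^+(T_{G'}T^+)^{-1}f,\qquad \Lambda'=\Lambda+\eta m .
$$

Then $\|\eta\|_\infty\le2\|T^+\|\delta\le\kappa$, which gives $\Lambda'\ge0$ and the total variation bound. Also $T_{G'}\eta=f$, so $P_{G',\Lambda'}=P_{G,\Lambda}$. Comparing total masses shows that $\Lambda'$ is a probability measure. It is realized by taking $S=F\sim\Lambda'$ and drawing $A\sim G'(F)$ and $Y^*(a)\sim F_a$ independently given $F$. ∎

**Proof of Theorem 10.** (a) By (3), $\Pr(A=a,V\in dv\mid x)=H(x)\,v\,\mu_a(dv\mid x)$.

Given $S$, draw $\varepsilon$ from the common error law, independently of $A$, and put $V'_a=\exp\{m_a(S)+\varepsilon\}$. By Assumptions 1 and 3, $(S,A,V'_b)$ has the same law as $(S,A,V_b)$ for each $b$. By Assumption 2,

$$
\Pr(A=a\mid S,\varepsilon)=\frac{V_a'}{V_1'+V_{-1}'}.
$$

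Hence (4) holds for the measure

$$
\gamma(B\mid x)=\frac1{H(x)}\,\mathbb E\left[\frac{1\{(V'_1,V'_{-1})\in B\}}{V_1'+V'_{-1}}\ \Big|\ X=x\right].
$$

Taking $b=a$ and $f(v)=1_B(v)/v$ in (4) shows that its marginals are $\mu_1$ and $\mu_{-1}$.

Conversely, let $\gamma$ be any measurable family of couplings. Given $X=x$, draw $(V_1,V_{-1})$ from $H(x)(v_1+v_{-1})\gamma(dv_1,dv_{-1}\mid x)$. This measure has total mass $\sum_a\Pr(A=a\mid x)=1$. Draw $Y^*(a)$ from the observed law of $Y$ given $X=x$, $A=a$ and $V=V_a$. The law of $V_a$ is absolutely continuous with respect to $\mu_a$, so this draw is well defined and $e^{U^*(a)}=V_a$ almost surely.

Put $S=\{X,Y^*(1),Y^*(-1)\}$, and choose $A=a$ with probability $V_a/(V_1+V_{-1})$. Assumptions 1–3 hold with zero errors, and so does (4). Taking $b=a$ in (4) recovers the observed law of $(A,V)$ given $X$. The law of $Y$ given $(X,A,V)$ is the observed one by construction.

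(b) Taking $b=-a$ and $f(v)=v$ in (4) gives

$$
\mathbb E\left[V_1 1\{A=-1\}\mid x\right]=\mathbb E\left[V_{-1}1\{A=1\}\mid x\right]=H(x)\int v_1v_{-1}\,d\gamma=:C(x).
$$

Since $2v_1v_{-1}\le v_1^2+v_{-1}^2$, we have $C(x)\le\mathbb E(V\mid x)/2<\infty$. Thus

$$
\mathbb E(V_a\mid x)=\mathbb E\left[V1\{A=a\}\mid x\right]+C(x),
$$

and $C(x)$ cancels in the difference. Two stochastically ordered laws with equal finite means are equal. So under stochastic ordering, the sign of this difference gives the direction of the order.

(c) The formula for the gain follows from the definition of $C(x)$. By the rearrangement inequality, $\int v_1v_{-1}\,d\gamma$ is smallest at the countermonotone coupling and largest at the comonotone coupling. Mixtures of the two give every intermediate value, and all of these occur by (a).

The total gain of a rule is a sum of the displayed gains over the pairs $(x,a)$ that it overrides, averaged over $X$. So $C=C_-$ is least favorable for every rule at once. At $C=C_-$, the gain is maximized by keeping exactly the positive terms. ∎

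**Proof of Theorem 12.** Theorem 4 gives $\Psi(\theta_0)=0$. By the envelope condition, $\Psi_n$ and its derivative converge uniformly in probability to $\Psi$ and its derivative. Since the zero is unique and $\Theta$ is compact, $\widehat\theta_n$ is consistent. Expanding $\Psi_n(\widehat\theta_n)$ about $\theta_0$ in the first-order condition gives

$$
\sqrt n(\widehat\theta_n-\theta_0)=-(D^\top D)^{-1}D^\top\sqrt n\,\Psi_n(\theta_0)+o_P(1).
$$

The central limit theorem gives the stated limit.

By Theorem 10(b), $W(d)=\tfrac12\mathbb E(V_1+V_{-1})+\tfrac12\mathbb E\{d(X)AV\}$. So the regret of (2) is at most

$$
\sup_{d\in\mathcal D}\left|(\mathbb E_n-\mathbb E)\{d(X)AV\}\right|+\|\widehat\theta_n-\theta_0\|\,\mathbb E_n\sup_\theta e^{u_\theta}\|\nabla_\theta u_\theta\| .
$$

The first term is $O_P(n^{-1/2})$ because the class is VC with a square-integrable envelope. The second is $O_P(n^{-1/2})$ by the first part of the proof. ∎

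**Proof of Theorem 14.** (a) Take $\Delta\le1$. Let $\eta=\operatorname{logit}\Pr(A=1\mid S)$ and $z=(\eta-\vartheta^\top R)/2$. Conditioning on $S$ gives

$$
\Psi(\vartheta)=\mathbb E\left\{g(X)e^{-\vartheta^\top B_1}\frac{\sinh z}{\cosh(\eta/2)}\right\}.
$$

Both $z$ and $\eta$ are $O(\Delta)$ uniformly, so the ratio equals $z\{1+O(\Delta^2)\}$. Also $|2z-(\theta-\vartheta)^\top R|\le\epsilon\Delta$. Therefore

$$
\left\|\Psi(\vartheta)-\tfrac12\Gamma(\vartheta)(\theta-\vartheta)\right\|\le C\left(\Delta^3\|\theta-\vartheta\|+\epsilon\Delta\right).
$$

It follows that $\|\Psi(\theta)\|\le C\epsilon\Delta$. For small $\Delta$, it also follows that

$$
\|\Psi(\vartheta)\|\ge\frac{\Delta}{4M}\|\theta-\vartheta\|-C\epsilon\Delta\qquad\text{for all }\vartheta\in\Theta .
$$

Let $Z_n=\sup_\Theta\|\Psi_n-\Psi\|$. The summands of $\Psi_n$ are uniformly bounded and uniformly Lipschitz in $\vartheta$, so Dudley's entropy bound gives $\mathbb EZ_n\le C/\sqrt n$. The definition of $\widehat\theta_n$ gives $\|\Psi(\widehat\theta_n)\|\le\|\Psi(\theta)\|+2Z_n$. Combining these inequalities proves (a).

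(b) The upper bound follows from (a) with $\epsilon=C\Delta^2$, because $\omega$ is bounded and Lipschitz on $\Theta$.

For the lower bound, let $X$ be uniform on $\{1,2\}$ and let $S=(X,\sigma,\tau)$ with $\sigma,\tau\in\{\pm1\}$. With $s=\Delta/5$ and unit vectors $\mathbf e_1,\mathbf e_2$, set

$$
Y^*(1)=s(3+\sigma)\mathbf e_X,\qquad Y^*(-1)=s\tau\,\mathbf e_X .
$$

Then $R=s(3+\sigma-\tau)\mathbf e_X$, and $B_1=B_{-1}$ has norm at most $\Delta/2$. The matrix $\Gamma(\vartheta)$ is diagonal, with entries at least $\Delta e^{-\Delta}/10\ge\Delta/30$. So Assumption 13 holds for every law of $(\sigma,\tau)$ given $X$.

We compare $\theta=(1,1)$ with $\theta'=(1+h,1)$ for $0<h\le1$. Their weights $\omega$ differ by at least $h/6$. Under $\theta$, let $(\sigma,\tau)$ be uniform given $X$. The stratum $X=2$ is kept the same in both models.

In the stratum $X=1$, let $p_{\sigma\tau}$ be the law of $(\sigma,\tau)$. Put $G_{\sigma\tau}=G\{\theta_1s(3+\sigma-\tau)\}$ and $\eta_{\sigma\tau}=\operatorname{logit}G_{\sigma\tau}$. The observed law consists of the four probabilities

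$$
\sum_\tau p_{\sigma\tau}G_{\sigma\tau}\quad(\sigma=\pm1),\qquad \sum_\sigma p_{\sigma\tau}(1-G_{\sigma\tau})\quad(\tau=\pm1).
$$

Write this vector as $T(\theta_1)p$. The columns of the $4\times4$ matrix $T(\theta_1)$ sum to one. Its determinant has two nonzero terms, of opposite sign, and

$$
|\det T(\theta_1)|=\prod_{\sigma,\tau}(1-G_{\sigma\tau})\cdot\left|e^{\eta_{++}+\eta_{--}}-e^{\eta_{+-}+\eta_{-+}}\right| .
$$

The two exponents differ by

$$
\theta_1s(3+3-5-1)+\beta\theta_1^3s^3(27+27-125-1)+o(s^3)=-72\beta\theta_1^3s^3+o(s^3).
$$

By Cramer's rule, $\|T(\theta_1)^{-1}\|\le C\Delta^{-3}$ uniformly over $\theta_1\in[1,2]$. The Lipschitz condition gives $\|T(1+h)-T(1)\|\le Ch\Delta$.

Let $p$ be uniform and $p'=T(1+h)^{-1}T(1)p$. Then $\|p'-p\|\le Ch/\Delta^2$, and the entries of $p'$ sum to one. For $h=c_1\Delta^2$ with $c_1$ small, $p'$ is a probability vector. The models $(\theta,p)$ and $(\theta',p')$ have the same observed law. Hence the minimax risk is at least $c_1\Delta^2/12$ for every $n$.

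Finally, compare $(\theta,p)$ with $(\theta',p)$. Even if $S$ were observed, the Kullback–Leibler divergence between the two samples would be at most $Cnh^2\Delta^2$. Take $h=\min\{1,c_2/(\Delta\sqrt n)\}$ with $c_2$ small. By Pinsker's inequality the total variation distance is at most $1/2$, so Le Cam's two-point bound gives risk at least a constant times $h$. The larger of the two lower bounds has the stated order. ∎

## Appendix B: Several Decision Points

At decision point $t=1,\dots,T$, let $X_t$ be the recorded history. Let $S_t$ be the clinician's information, which includes $X_t$, and let $A_t$ take finitely many values. The hidden part of $S_t$ may persist over time and may respond to earlier treatments.

Let $U_t$ be a function of the whole recorded trajectory, such as a discounted sum of later composite outcomes, with $\mathbb Ee^{-U_t}<\infty$. Suppose the clinician evaluates each option under the care that will actually follow it, so that

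$$
\Pr(A_t=a\mid S_t)\ \propto\ 1/\mathbb E\left(e^{-U_t}\mid S_t,A_t=a\right). \tag{6}
$$

**Corollary 15.** *A law of the recorded trajectory is compatible with (6), for some $S_1,\dots,S_T$, if and only if*

$$
\mathbb E\left[e^{-U_t}1\{A_t=a\}\mid X_t\right]
$$

*does not depend on $a$, for each $t$. If (6) holds with $U_t=U$ for all $t$, then after weighting by $e^{-U}$ every $A_t$ is uniform and independent of $S_t$.*

**Proof.** By (6), $\mathbb E[e^{-U_t}1\{A_t=a\}\mid S_t]$ does not depend on $a$. This proves the last statement, and taking expectations given $X_t$ proves necessity. For sufficiency, take $S_t=X_t$. ∎

Stacking these equations in (1) estimates a dynamic utility without a transition model and without solving a dynamic program.
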